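\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cR}{\mathcal R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Cov}{Cov}

\title{One Denoiser, One Physics: Rigidity of Bayes-Optimal PnP\\ for Bounded Priors and Injective Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
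We ask whether one denoiser can make forward-backward Plug-and-Play (PnP) exactly optimal for two linear inverse problems with Gaussian noise. The denoiser may be any map. The matrix $B$ of the data step may be chosen separately for each forward operator $A$, provided that $BA$ is invertible. For every compactly supported prior not carried by a hyperplane, we prove that the posterior mean is a PnP fixed point in both problems only if they have the same Fisher information. Even if each problem has its own such prior, the two products $BA$ must coincide. Consequently, unless $BA=I$, PnP with the MMSE denoiser of such a prior is beaten in mean squared error at all signals of a given compact set by a single estimator. For empirical MMSE denoisers built on generic data, this also holds for singular $BA$ with $B\neq0$, and hence in underdetermined problems. For Lipschitz denoisers we obtain, in a patchwise model, an excess risk proportional to the dimension. Without compactness, we treat gradient steps whose products $BA$ differ by a definite matrix, and show that the posterior means can be the unique fixed points only for Gaussian priors. The proofs rest on the geometry of the complex zeros of Laplace transforms.
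\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Problem statement and literature overview}
A signal $x\in\R^n$ is observed through a matrix $A\in\R^{d\times n}$ as
\begin{equation}\label{eq:model}
y=Ax+e .
\end{equation}
The following assumption is always in force.
\begin{enumerate}[label=(A.\arabic*)]
\item The noise $e$ is centered Gaussian with covariance $\Sigma\succ0$, and is independent of the signal.
\end{enumerate}
We call $(A,\Sigma)$ a \emph{model}. Its \emph{Fisher information} is $S=A^\top\Sigma^{-1}A$. The sufficient statistic $A^\top\Sigma^{-1}y$ has law $\mathcal N(Sx,S)$, so $S$ contains everything about the physics that matters for estimating $x$.

\paragraph{Regularizers and posterior means}
Under a prior $\mu$, the posterior mean minimizes the mean squared error. Gribonval \cite{Gribonval} showed that in Gaussian denoising it solves a penalized least squares problem; see \cite{GM,GN} for inverse problems and other noise laws. The penalty constructed in these works depends on the model. For Gaussian priors this dependence disappears, and the best Tikhonov regularizer is independent of $A$ \cite{Alberti}, as long as the data term is weighted with the correct noise covariance \cite{Banert}.

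\paragraph{Plug-and-Play}
PnP methods \cite{Venkat,Kamilov} encode the prior in a denoiser $D:\R^n\to\R^n$ that is trained once and reused across models. We study the forward-backward iteration
\begin{equation}\label{eq:pnp}
x_{k+1}=D\big(x_k+B(y-Ax_k)\big),
\end{equation}
where $B\in\R^{n\times d}$ includes the step size. Convergence for gradient steps and MMSE denoisers is studied in \cite{Xu}.

\paragraph{Physics-aware denoisers}
Wolf, Fadili, Guo and He \cite{WFGH} analyze \eqref{eq:pnp} with a general $B$ and with the MMSE denoiser for a noise covariance $\Sigma_\Upsilon$. Their Wasserstein error bound contains the Bures distance between $\Sigma_\Upsilon$ and $B\Sigma B^\top$, and they conclude that the denoiser has to be adapted to the model. An upper bound cannot establish this necessity. It leaves open that another denoiser, combined with a suitable $B$ for each model, is optimal for several models at once.

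\subsection{Contributions}
We prove the necessity for exact optimality, prior by prior and against all denoisers. In the first three items, priors are compactly supported and not carried by a hyperplane, and $BA$ is invertible unless stated otherwise.
\begin{itemize}
\item If one denoiser produces the posterior mean of the same prior in two models, then $S_1=S_2$. If the priors may differ, then still $B_1A_1=B_2A_2$ (Theorem~\ref{thm:main}). No regularity or variational structure is assumed on the denoiser.
\item If $BA\ne I$, PnP with an MMSE denoiser is uniformly dominated on every compact set of signals, whatever the training prior and covariance (Corollary~\ref{cor:mmse}). For the empirical denoiser of \cite{WFGH} with generic training points and $B\neq0$, invertibility of $BA$ is not needed (Theorem~\ref{thm:emp}).
\item For signals made of independent patches, each observed through one of two models with $S_1\neq S_2$, denoisers with a given Lipschitz bound lose a fraction of the Bayes risk that does not decay with the number of patches (Theorem~\ref{thm:nn}).
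\item For a compactly supported prior other than a point mass, and gradient steps of fixed size, no denoiser gives the posterior mean on an open set of forward operators, however few the measurements (Theorem~\ref{thm:open}).
\item Without support or moment conditions, only Gaussian priors allow a common regularizer for two injective models with $S_1-S_2$ definite. The same holds for a common denoiser under gradient steps with unique fixed points and $B_1A_1-B_2A_2$ definite (Theorem~\ref{thm:unb}). Here too, priors are not carried by a hyperplane.
\end{itemize}
The main tool is Theorem~\ref{thm:rigid}. It says that among nondegenerate compactly supported measures, no Cram\'er transform differs from a positive multiple of another by a nonzero quadratic form.

\subsection{Relation to prior work}
The closest result is due to Liu \cite{Liu}. For a compactly supported prior other than a point mass, it shows that the white-noise MMSE denoisers at two variances $s\ne t$ cannot be the proximal maps of $sJ$ and $tJ$ for one function $J$, and deduces a positive excess risk. It is also known that a common regularizer across all noise scales forces a Gaussian prior; see \cite{LWL}.

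Liu's setting has one prior, $A_1=A_2=I$ and scalar covariances. We allow Fisher informations that are not comparable, matrix steps, and two unrelated priors. The last freedom is what gives domination at every signal. Incomparable models behave differently from ordered ones: without compactness they can share a denoiser for non-Gaussian priors (Remark~\ref{rem:indef}). Theorem~\ref{thm:unb} also answers the two-variance question for all nondegenerate priors; we know of no earlier proof in this generality.

Anisotropic denoisers are used for posterior sampling in \cite{Mammadov}. The obstruction in \cite{Gupta} is computational and concerns specially constructed priors, whereas ours is statistical.

Several ingredients are classical. Lemma~\ref{lem:wald} is a form of Wald's complete class theorem \cite{Wald}, and the use of analyticity to rule out admissibility goes back to Sacks \cite{Sacks}. Step~3 in the proof of Theorem~\ref{thm:rigid} adapts the fact that focal points of a developable hypersurface are singular \cite{GH}. Proposition~\ref{prop:unb} uses the ridge property of Laplace transforms, in the tradition of \cite{LO}.

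\subsection*{Notation}
On $\C^n$, $\norm\cdot$ is the Hermitian norm, whereas $a^\top b$ is the bilinear product without conjugation. For holomorphic functions, $\nabla$ denotes the complex gradient. Hyperplanes are affine, and ``a.e.'' refers to Lebesgue measure. We write $\mathcal P(\cX)$ for the probability measures on $\cX$.

\section{The MMSE denoiser and the posterior mean}
For a nonzero positive measure $\nu$ on $\R^n$ with all exponential moments, put
\[
L_\nu(\theta)=\int e^{\theta^\top x}\,d\nu(x),\qquad m_\nu=\frac{\nabla L_\nu}{L_\nu},\qquad H_\nu=\nabla m_\nu .
\]
The function $L_\nu$ is entire. For real $\theta$, $m_\nu(\theta)$ and $H_\nu(\theta)$ are the mean and covariance of the probability measure proportional to $e^{\theta^\top x}d\nu(x)$.

If $\nu$ is not carried by a hyperplane, then $H_\nu\succ0$, and $m_\nu$ is an analytic diffeomorphism from $\R^n$ onto the interior $\Omega_\nu$ of the convex hull of its support \cite[Theorem~3.6]{Brown}. We denote the inverse by $\Theta_\nu$. It is the gradient of the Cram\'er transform of $\nu$.

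If the prior $\mu$ has compact support, or if $S\succ0$, its posterior mean is
\begin{equation}\label{eq:post}
\bar x_\mu(y)=m_\nu(A^\top\Sigma^{-1}y),\qquad d\nu(x)=e^{-x^\top Sx/2}\,d\mu(x).
\end{equation}
The MMSE denoiser $\widehat D_{\mu,\Sigma_\Upsilon}$ is the posterior mean in the model $(I,\Sigma_\Upsilon)$, where $\Sigma_\Upsilon\succ0$. For injective $A$,
\begin{equation}\label{eq:onecall}
\bar x_\mu(y)=\widehat D_{\mu,S^{-1}}(S^{-1}A^\top\Sigma^{-1}y),
\end{equation}
so one call to a physics-aware denoiser is optimal.

For an estimator $\hat x$ and a fixed signal $x$, let $\cR(x,\hat x)=\E\norm{\hat x(Ax+e)-x}^2$.

\begin{definition}
A \emph{PnP reconstruction} for $(D,B)$ is a measurable map $\hat x:\R^d\to\R^n$ with
\[
\hat x(y)=D\big(\hat x(y)+B(y-A\hat x(y))\big)\quad\text{for a.e. }y .
\]
An estimator $\hat x$ is \emph{Bayes for $\mu$} if $\hat x=\bar x_\mu$ a.e. It is \emph{uniformly dominated} on a nonempty compact set $\cX$ if there are $\mu^*\in\mathcal P(\cX)$ and $\epsilon>0$ such that
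\[
\cR(x,\bar x_{\mu^*})+\epsilon\le\cR(x,\hat x)\quad\text{for all }x\in\cX .
\]
\end{definition}
Any measurable selection of fixed points is allowed. For continuous $D$, this includes the limit of \eqref{eq:pnp} when it exists for a.e.\ $y$. The following alternative is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:wald}
For every model and nonempty compact $\cX$, an estimator is either Bayes for some $\mu\in\mathcal P(\cX)$ or uniformly dominated on $\cX$.
\end{lemma}

\section{Main results}
\subsection{Main assumptions}
\begin{enumerate}[label=(A.\arabic*),start=2]
\item\label{a:cpt} The prior has compact support.
\item\label{a:nd} The prior is nondegenerate, that is, not carried by a hyperplane.
\item\label{a:inv} The matrix $BA$ is invertible.
\end{enumerate}
Compactness is also assumed in \cite{WFGH}. Under \ref{a:nd}, condition \ref{a:inv} is the restricted injectivity required in the Wasserstein bound of that work. It implies that $A$ is injective. We do not need $BA$ to be symmetric.

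\subsection{Rigidity for arbitrary denoisers}
Consider two models $(A_i,\Sigma_i)$, $i=1,2$, possibly with different numbers of measurements.

\begin{theorem}\label{thm:main}
Let $D:\R^n\to\R^n$ be any map. For $i=1,2$, let $\mu_i$ satisfy \ref{a:cpt}--\ref{a:nd} and let $B_iA_i$ satisfy \ref{a:inv}. Suppose that in model $i$ some PnP reconstruction for $(D,B_i)$ is Bayes for $\mu_i$.
\begin{enumerate}[label=(\roman*)]
\item Then $B_1A_1=B_2A_2$. If $G$ denotes this matrix, then $B_i=GS_i^{-1}A_i^\top\Sigma_i^{-1}$.
\item If moreover $\mu_1=\mu_2$, then $S_1=S_2$, and hence $B_1\Sigma_1B_1^\top=B_2\Sigma_2B_2^\top$.
\end{enumerate}
\end{theorem}
Conversely, by \eqref{eq:onecall}, injective models with $S_1=S_2$ do share an optimal denoiser. Part (i) has a consequence in which no prior appears.

\begin{corollary}\label{cor:dom}
Let $D$ be any map whose values do not lie a.e.\ in a single hyperplane. Let $B_1A_1\neq B_2A_2$ both be invertible, and let $\hat x_i$ be a PnP reconstruction for $(D,B_i)$ in model $i$. Then on every nonempty compact set, at least one of $\hat x_1,\hat x_2$ is uniformly dominated.
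\end{corollary}

\begin{remark}
\begin{enumerate}[label=(\roman*)]
\item Part (ii) needs a common prior. If $\nu_2$ is the law of the average of $k$ independent draws from the normalized $\nu_1$, then $m_{\nu_2}(k\theta)=m_{\nu_1}(\theta)$. Thus an estimator that is Bayes in $(A,\Sigma)$ is Bayes for another prior in $(A,\Sigma/k)$.
\item Assumption \ref{a:inv} cannot be dropped. Take $\mu=\lambda\otimes\lambda$ on $\R^2$ with $\lambda$ symmetric, and let model $i$ observe coordinate $i$ with unit noise variance. Then $D=\widehat D_{\mu,I}$ and $B_i=A_i^\top$ have the posterior mean as a fixed point in both models.
\end{enumerate}
\end{remark}

For non-injective operators, rigidity returns when the operator varies in an open set.

\begin{theorem}\label{thm:open}
Let $\mu$ satisfy \ref{a:cpt} and not be a point mass. Fix $d\ge1$, $\Sigma\succ0$, $\gamma>0$ and a nonempty open set $\mathcal A\subset\R^{d\times n}$. There is no map $D$ such that, for all $A\in\mathcal A$ and all $y$, the posterior mean is a fixed point of \eqref{eq:pnp} with $B=\gamma A^\top\Sigma^{-1}$.
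\end{theorem}

\subsection{Consequences for PnP with the MMSE denoiser}
\begin{corollary}\label{cor:mmse}
Let $D=\widehat D_{\mu,\Sigma_\Upsilon}$, assume \ref{a:cpt}--\ref{a:inv}, and let $\hat x$ be a PnP reconstruction for $(D,B)$.
\begin{enumerate}[label=(\roman*)]
\item If $BA\ne I$, then $\hat x$ is uniformly dominated on every nonempty compact set.
\item The estimator $\hat x$ is Bayes for $\mu$ if and only if $B=S^{-1}A^\top\Sigma^{-1}$ and $\Sigma_\Upsilon=B\Sigma B^\top$.
\end{enumerate}
\end{corollary}
Under these assumptions, the covariance matching proposed in \cite{WFGH} is therefore necessary for optimality. It is sufficient only for the weighted least squares choice of $B$, for which the iteration stops after one step.

For empirical denoisers we can treat every forward operator.

\begin{theorem}\label{thm:emp}
Let $A,B$ be arbitrary with $BA\neq I$, and let $\Sigma_\Upsilon\succ0$. Let $x^1,\dots,x^N$ affinely span $\R^n$, and suppose that the vectors $B^\top\Sigma_\Upsilon^{-1}x^j$ are pairwise distinct. Put $\mu^N=N^{-1}\sum_j\delta_{x^j}$. Then every PnP reconstruction for $(\widehat D_{\mu^N,\Sigma_\Upsilon},B)$ is uniformly dominated on every nonempty compact set.
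\end{theorem}
For fixed $B\ne0$ and $\Sigma_\Upsilon$, the conditions on the points hold almost surely for $N>n$ independent samples from a density. The condition $BA\ne I$ is automatic when $d<n$.

\subsection{Excess risk of neural network denoisers}
A network is not expected to be exactly optimal. We now show that, under a Lipschitz bound, it cannot be arbitrarily close to optimal for all models either.

Fix a prior $\mu$, two models and matrices $B_1,B_2$. Draw $X\sim\mu$ and an independent uniform index $\iota\in\{1,2\}$. Let $Y$ be an observation of $X$ in model $\iota$, and set
\begin{equation}\label{eq:delta}
V=\E[X\mid Y,\iota],\qquad U=V+B_\iota(Y-A_\iota V),\qquad \delta=\E\norm{V-\E[V\mid U]}^2 .
\end{equation}
Now take a signal of $k$ patches with law $\mu^{\otimes k}$. A pattern $p\in\{1,2\}^k$ defines a block diagonal model and step matrix, in which patch $j$ uses $A_{p_j}$, $\Sigma_{p_j}$ and $B_{p_j}$. Write $\mathcal E_p(\hat x)$ for the mean squared error of $\hat x$ minus the Bayes risk in this model.

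\begin{theorem}\label{thm:nn}
Assume \ref{a:cpt}--\ref{a:nd}, assume \ref{a:inv} for both models, and let $S_1\ne S_2$. Then $\delta>0$. For every $k\ge1$, every $\ell$-Lipschitz map $D:\R^{nk}\to\R^{nk}$, and any PnP reconstructions $\hat x_p$ that use this same $D$,
\[
2^{-k}\sum_{p}\mathcal E_p(\hat x_p)\ \ge\ \frac{k\,\delta}{\big(1+\ell\max_i\norm{I-B_iA_i}\big)^2}.
\]
\end{theorem}
The denoiser may couple all patches, and its width, depth and training set play no role. Since the Bayes risk is at most $k\tr\Cov(X)$, the relative loss stays bounded away from zero as $k$ grows. The constant $\delta$ depends on $\mu$, the two models and $B_1,B_2$.

\subsection{Priors with unbounded support}
For a nondegenerate Gaussian prior $\mu$, the denoiser $\widehat D_{\mu,\gamma I}$ with $B=\gamma A^\top\Sigma^{-1}$ gives the posterior mean in every model. Two ordered models suffice to characterize this case.

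\begin{theorem}\label{thm:unb}
Let $A_1,A_2$ be injective, and let $\mu_1,\mu_2,\mu\in\mathcal P(\R^n)$ satisfy \ref{a:nd}.
\begin{enumerate}[label=(\roman*)]
\item Let $B_i=\gamma_iA_i^\top\Sigma_i^{-1}$ with $\gamma_i>0$, and let $\gamma_1S_1-\gamma_2S_2$ be definite. Let $D$ be any map. Suppose that, for $i=1,2$ and every $y$, the posterior mean of $\mu_i$ in model $i$ is the unique fixed point of \eqref{eq:pnp}. Then $\mu_1,\mu_2$ are Gaussian and $D$ is affine.
\item Let $S_1-S_2$ be definite and let $J:\R^n\to\R\cup\{+\infty\}$ be proper. Suppose that, for $i=1,2$ and every $y$, the posterior mean of $\mu$ in model $i$ minimizes $\frac12\norm{\Sigma_i^{-1/2}(A_ix-y)}^2+J(x)$. Then $\mu$ is Gaussian.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:indef}
Definiteness cannot be dropped. Let $\mu=\lambda\otimes\mathcal N(0,1)$ on $\R^2$ with $\lambda$ any nondegenerate law, and let $S_\pm=\left(\begin{smallmatrix}2&\pm1\\ \pm1&2\end{smallmatrix}\right)$. Integrating out the Gaussian coordinate gives
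\[
\Theta_{\nu_\pm}(x)-S_\pm x=\big(\Theta_{\lambda'}(x_1)-\tfrac53x_1,\ x_2\big),\qquad d\lambda'(t)=e^{-5t^2/6}\,d\lambda(t).
\]
The right-hand side does not depend on the sign. For $0<\gamma\le3/5$, the inverse of $x\mapsto x+\gamma(\Theta_{\nu_\pm}(x)-S_\pm x)$ is thus an optimal denoiser for both models, with step size $\gamma$.
\end{remark}

\section{Properties of the MMSE denoiser in the complex domain}
In this section $\nu_1,\nu_2$ are nondegenerate measures with all exponential moments. We write $L_i,m_i,H_i,\Theta_i$ for their associated maps. For $c>0$ and a real symmetric matrix $K$, we study the equation
\begin{equation}\label{eq:FE}
m_2(\Phi(\theta))=m_1(\theta)\quad(\theta\in\R^n),\qquad \Phi(\theta)=c\theta+Km_1(\theta).
\end{equation}
Differentiating it gives
\begin{equation}\label{eq:H}
H_1=H_2(\Phi)\,(cI+KH_1).
\end{equation}
Let $Z=\{\theta\in\C^n:L_1(\theta)=0\}$.

\subsection{Analytic continuation}
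\begin{lemma}\label{lem:id}
If \eqref{eq:FE} holds, there is $\kappa\in\R$ such that
\begin{equation}\label{eq:id}
\log|L_2(\Phi)|=c\log|L_1|+\tfrac12\re(m_1^\top Km_1)+\kappa\quad\text{on }\C^n\setminus Z .
\end{equation}
\end{lemma}
\begin{proof}
The set $\C^n\setminus Z$ is connected and contains $\R^n$, so the identity $(\nabla L_2)(\Phi)=L_2(\Phi)m_1$ extends to it. As $K$ is symmetric,
\[
d(L_2\circ\Phi)=(L_2\circ\Phi)\,m_1^\top d\Phi=(L_2\circ\Phi)\Big(c\,\frac{dL_1}{L_1}+\tfrac12\,d(m_1^\top Km_1)\Big).
\]
Solve this linear equation along a path starting at $0$, where $L_2(\Phi(0))>0$, and take absolute values.
\end{proof}

\begin{lemma}\label{lem:krein}
Let $F$ and $G\not\equiv0$ be Laplace transforms of compactly supported finite signed measures on $\R$. If $q=F/G$ is entire and bounded on $\R$, then $q$ is constant.
\end{lemma}
\begin{proof}
We use Krein's theorem \cite[Chapter~6]{RR}: if a nonzero entire function $q$ is a quotient of bounded holomorphic functions in each half-plane $\pm\re t>0$, then it has exponential type, equal to $\max_\pm\limsup_{t\to+\infty}t^{-1}\log|q(\pm t)|$.

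If both measures are supported in $[-a,a]$, then $e^{\mp at}F$ and $e^{\mp at}G$ are bounded for $\pm\re t>0$. Hence $q$ has exponential type zero. By the Phragm\'en--Lindel\"of principle it is bounded in the upper and lower half-planes, and so it is constant.
\end{proof}

\subsection{Rigidity for compactly supported measures}
\begin{theorem}\label{thm:rigid}
If $\nu_1,\nu_2$ have compact support and \eqref{eq:FE} holds, then $K=0$.
\end{theorem}
\begin{proof}
We show that the meromorphic function $\tau=\tr(KH_1)=\operatorname{div}(Km_1)$ has no poles, and then that it vanishes. Let both supports lie in the centered ball of radius $M$. Since $|L_2(\vartheta)|\le L_2(0)e^{M\norm\vartheta}$, Lemma~\ref{lem:id} gives
\begin{equation}\label{eq:growth}
\tfrac12\re(m_1^\top Km_1)\le M\norm{Km_1}-c\log|L_1|+O(1)
\end{equation}
on bounded subsets of $\C^n\setminus Z$.

We use three standard facts from several complex variables \cite{GR}. First, near a smooth point of $Z$ one has $L_1=f^k$ with $k\ge1$, $f$ holomorphic and $\nabla f\ne0$. Second, the other points of $Z$ form an analytic set of codimension at least two, across which holomorphic functions extend. Third, each irreducible component of $Z$ is the zero set of an entire function whose gradient is nonzero at the smooth points of that component.

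\medskip\noindent\emph{Step 1: a differential equation on $Z$.}
Let $\theta_0$ be a smooth point of $Z$, write $L_1=f^k$ nearby, and put $Q=\nabla f^\top K\nabla f$. Choose a holomorphic curve $\theta(t)$ with $\theta(0)=\theta_0$ and $f(\theta(t))=t$. Along it $m_1=k\nabla f/t$, so \eqref{eq:growth} reads
\[
\frac{k^2}{2}\re\frac{Q}{t^2}\le\frac{Mk\norm{K\nabla f}}{|t|}+O\Big(\log\frac1{|t|}\Big).
\]
The argument of $t$ is arbitrary, so $Q(\theta_0)=0$. The same holds at all nearby zeros of $f$. Therefore $Q=2\alpha f$ for a holomorphic function $\alpha$.

Insert this into the inequality, multiply by $|t|$ and let $t\to0$ in every direction. Also differentiate $Q=2\alpha f$. We obtain
\begin{equation}\label{eq:alpha}
k|\alpha|\le M\norm{K\nabla f}\quad\text{and}\quad \nabla^2f\,K\nabla f=\alpha\nabla f\qquad\text{on }\{f=0\}.
\end{equation}

\medskip\noindent\emph{Step 2: lines in $Z$.}
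Put $a=\nabla f(\theta_0)$ and $\omega=Ka$, and suppose that $\omega\ne0$. Consider the holomorphic flow $\dot\theta=K\nabla f(\theta)$ started at $\theta_0$. Along it $\dot f=2\alpha f$, so it stays in $\{f=0\}$. By \eqref{eq:alpha}, $\nabla f$ remains a multiple of $a$. The trajectory is thus an open piece of the line $\theta_0+\C\omega$.

Let $g$ be an entire defining function, as above, of the component of $Z$ through $\theta_0$. Then $L_1=g^kh$ with $h$ entire and $h(\theta_0)\ne0$. By the identity theorem there is an entire function $r$ with $r(0)\ne0$ such that
\begin{equation}\label{eq:line}
g(\theta_0+s\omega)=0,\qquad\nabla g(\theta_0+s\omega)=r(s)\,a\qquad(s\in\C).
\end{equation}

We claim that $r$ has no zeros. Set $u(s)=r(s)^kh(\theta_0+s\omega)$, and let $u(s_1)\ne0$. Near $\theta_0+s_1\omega$ we have $L_1=f_1^k$ with $f_1=gh^{1/k}$. On the line, $\nabla f_1=\rho(s)a$ with $\rho^k=u$. In particular $\nabla f_1\neq0$, so Step~1 applies to $f_1$, with some function $\alpha_1$. Since $K\nabla f_1=\rho\omega$, \eqref{eq:alpha} yields
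\[
\rho'a=\nabla^2f_1\,\omega=\alpha_1a,\qquad \Big|\frac{u'}{u}\Big|=\frac{k|\alpha_1|}{|\rho|}\le M\norm\omega .
\]
This bound is independent of $s_1$. As $u(0)\ne0$, a zero of $u$ would be a pole of $u'/u$. The claim follows.

\medskip\noindent\emph{Step 3: $\tau$ is entire.}
Near $\theta_0$,
\begin{equation}\label{eq:tau}
\tau=k\,\frac{\tr(K\nabla^2f)-2\alpha}{f}.
\end{equation}
Still assuming $\omega\ne0$, let $N=K\nabla^2f(\theta_0)$, $\alpha_0=\alpha(\theta_0)$ and $T=\{v:a^\top v=0\}$. By Step~1,
\[
\omega\in T,\qquad N\omega=\alpha_0\omega,\qquad a^\top N=\alpha_0a^\top .
\]
So $N$ preserves $\C\omega\subset T\subset\C^n$, and acts as $\alpha_0$ on $\C\omega$ and on $\C^n/T$. We show that the induced map on $T/\C\omega$ has no nonzero eigenvalue, which gives $\tr N=2\alpha_0$.

Suppose that $v\in T\setminus\C\omega$ and $Nv-\lambda v\in\C\omega$ with $\lambda\ne0$. Take a holomorphic curve $\zeta(t)$ in $\{f=0\}$ with $\zeta(0)=\theta_0$ and $\zeta'(0)=v$, and set
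\[
\tilde\zeta(t)=\zeta(t)-\lambda^{-1}K\nabla f(\zeta(t)).
\]
Then $\tilde\zeta'(0)=v-\lambda^{-1}Nv\in\C\omega$. For small $t$, Step~2 applied at $\zeta(t)$ gives
\[
\nabla g(\tilde\zeta(t))=\sigma(t)\nabla f(\zeta(t)),
\]
where $\sigma$ is holomorphic and $\sigma(0)=r(-1/\lambda)\neq0$. Differentiate at $t=0$. By \eqref{eq:line}, the derivative of the left side lies in $\C a$. Hence $\nabla^2f(\theta_0)v\in\C a$, and so $Nv\in\C\omega$. This contradicts $\lambda v\notin\C\omega$.

Thus the numerator in \eqref{eq:tau} vanishes at every zero of $f$ where $K\nabla f\ne0$. On a connected piece of $\{f=0\}$, either these points are dense, or $K\nabla f$ vanishes identically. In the first case $f$ divides the numerator. In the second case $Km_1=kK\nabla f/f$ is holomorphic, and so is its divergence. Hence $\tau$ extends across all smooth points of $Z$, and therefore to $\C^n$.

\medskip\noindent\emph{Step 4: conclusion.}
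We have $\tau=\big(L_1\tr(K\nabla^2L_1)-\nabla L_1^\top K\nabla L_1\big)/L_1^2$. On every real line, this is a quotient of the kind in Lemma~\ref{lem:krein}. It is bounded there because $0\preceq H_1\preceq M^2I$. So $\tau$ is constant on $\R^n$. Since it is the divergence of the bounded field $Km_1$, integration over large balls shows that the constant is zero.

The map $\Phi$ is a bounded perturbation of $cI$, so it is onto $\R^n$ by Brouwer's theorem. Hence \eqref{eq:FE} also holds with the measures exchanged and $(c,K)$ replaced by $(1/c,-K/c)$. Therefore $\tr(KH_2)\equiv0$ as well. By \eqref{eq:H}, with $H_2$ evaluated at $\Phi(\theta)$,
\[
0=\tr(KH_1)-c\tr(KH_2)=\tr(KH_2KH_1)=\norm{H_2^{1/2}KH_1^{1/2}}_F^2 .
\]
Both covariances are positive definite, so $K=0$.
\end{proof}

\subsection{Matrix steps}
General matrices $B_i$ lead to \eqref{eq:FE} with a matrix in place of $c$. We reduce to the scalar case by a splitting argument.

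\begin{lemma}\label{lem:split}
Let $\nu$ be nondegenerate with compact support, and group the coordinates into blocks $x=(x_{(1)},\dots,x_{(b)})$. Suppose that $\nabla\Theta_\nu-S$ is block diagonal on $\Omega_\nu$ for a constant symmetric matrix $S$. Then $S$ is block diagonal and $\nu$ is a product measure over the blocks.
\end{lemma}
\begin{proof}
We may assume $b\ge2$. Let $W$ be the off-block-diagonal part of $S$, and let $\Omega_j$ be the projection of $\Omega_\nu$ on block $j$. The fibers of these projections are convex, so
\[
\Theta_\nu(x)=\big(g_j(x_{(j)})\big)_j+Wx
\]
with smooth maps $g_j$ on $\Omega_j$. The Jacobian of $g_j$ is a diagonal block of $\nabla\Theta_\nu\succ0$, and $\Omega_j$ is convex, so $g_j$ is injective.

The right-hand side is continuous on the connected set $\prod_j\Omega_j$, whereas $\norm{\Theta_\nu}\to\infty$ at $\partial\Omega_\nu$. It follows that $\Omega_\nu=\prod_j\Omega_j$, and then that $\norm{g_j}\to\infty$ at $\partial\Omega_j$.

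Fix $j$. In the coordinates outside block $j$, let $w$ be a point of maximal norm in the projection of the support of $\nu$. It is the unique maximizer of $z\mapsto w^\top z$ on that projection. We also regard $w$ as a vector of $\R^n$ that vanishes in block $j$. Along a sequence $t\to\infty$, the normalizations of $e^{tw^\top x}d\nu(x)$ converge weakly to $\lambda_j\otimes\delta_w$, for some compactly supported $\lambda_j$.

For every $\vartheta$ in block $j$, the points $x_t=m_\nu(\vartheta,tw)$ then converge to $(m_{\lambda_j}(\vartheta),w)$. Moreover
\[
g_j(x_{t,(j)})=\vartheta-(Wx_t)_{(j)}\longrightarrow\vartheta-(Ww)_{(j)} .
\]
Since $g_j$ blows up at $\partial\Omega_j$, we get $m_{\lambda_j}(\vartheta)\in\Omega_j$ and $g_j(m_{\lambda_j}(\vartheta))=\vartheta-(Ww)_{(j)}$. After an exponential tilt of $\lambda_j$, the map $g_j\circ m_{\lambda_j}$ is the identity. Hence $\lambda_j$ is nondegenerate and $m_{\lambda_j}=g_j^{-1}$.

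The product $\lambda=\bigotimes_j\lambda_j$ now satisfies $m_\lambda(\theta-Wm_\nu(\theta))=m_\nu(\theta)$. Theorem~\ref{thm:rigid} gives $W=0$. Then $m_\lambda=m_\nu$, so $\nu$ is a multiple of $\lambda$.
\end{proof}

\begin{proposition}\label{prop:matrix}
Let $\nu_1,\nu_2$ have compact support. Let $S_1,S_2$ be symmetric, let $C$ be invertible, and put $K=S_2-CS_1$, which need not be symmetric. Suppose that
\begin{equation}\label{eq:FEC}
m_2\big(C\theta+Km_1(\theta)\big)=m_1(\theta)\qquad(\theta\in\R^n).
\end{equation}
Then $K=0$. Moreover, in suitable linear coordinates, $C=\bigoplus_jc_jI$ with $c_j>0$, both $S_i$ are block diagonal, and both $\nu_i$ are products over these blocks.
\end{proposition}
\begin{proof}
The argument of $m_2$ covers $\R^n$ by Brouwer's theorem, so $\Omega_{\nu_1}=\Omega_{\nu_2}$. On this set, \eqref{eq:FEC} says that
\[
\Theta_2(x)-S_2x=C(\Theta_1(x)-S_1x).
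\]
Hence the symmetric matrices $P_i=\nabla\Theta_i-S_i$ satisfy $P_2=CP_1$.

Let $w$ be a point of maximal norm in the support of $\nu_1$. Then $H_1(tw)\to0$ as $t\to\infty$. At the corresponding points, $H_2=H_1(C+KH_1)^{-1}\to0$ too. Since $\nabla\Theta_i=H_i^{-1}$, both $P_i$ are positive definite at some point $x_*$.

The substitution $x=Rx'$ preserves \eqref{eq:FEC}, and replaces $S_i,P_i,C$ by $R^\top S_iR$, $R^\top P_iR$, $R^\top CR^{-\top}$. Choose $R$ so that $P_1(x_*)=I$ and $P_2(x_*)$ is diagonal. Then $C=\bigoplus_jc_jI$ with distinct $c_j>0$.

As $CP_1$ is symmetric everywhere, $P_1$ and $P_2$ are block diagonal everywhere. By Lemma~\ref{lem:split}, the $S_i$ are block diagonal and the $\nu_i$ are products. Thus \eqref{eq:FEC} splits into equations of the form \eqref{eq:FE}, with symmetric blocks of $K$. These blocks vanish by Theorem~\ref{thm:rigid}.
\end{proof}

\subsection{Rigidity without compactness}
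Without compactness, $L_2$ can grow fast enough to absorb the quadratic term in \eqref{eq:id}. We therefore approach a zero of $L_1$ along points where $m_1$ is almost purely imaginary.

\begin{proposition}\label{prop:unb}
Suppose that $L_i(\theta)\le e^{a\norm\theta^2}$ on $\R^n$ for $i=1,2$ and some $a>0$. If \eqref{eq:FE} holds with $K\prec0$, then $\nu_1,\nu_2$ are multiples of Gaussian measures.
\end{proposition}
\begin{proof}
After a linear change of coordinates, $K=-I$. Since $|L_2(\Phi)|\le L_2(\re\Phi)$, Lemma~\ref{lem:id} gives a constant $b>0$ such that
\begin{equation}\label{eq:ridge}
\norm{\im m_1}^2\le b\big(\norm{\re m_1}^2+\norm\theta^2+1+\big|\log|L_1|\big|\big)\quad\text{on }\C^n\setminus Z .
\end{equation}
By \eqref{eq:H}, $cH_1^{-1}-I=H_2(\Phi)^{-1}\succ0$, so $H_1\prec cI$ on $\R^n$. Using $\cos t\ge1-t^2/2$, we get for real $\xi,\eta$
\[
|L_1(\xi+\mathrm i\eta)|\ge L_1(\xi)\big(1-\tfrac12\eta^\top H_1(\xi)\eta\big).
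\]
Thus every zero of $L_1$ has $\norm\eta^2>1/c$.

Suppose that $L_1$ has a zero, of norm $R$. Fix $\epsilon\in(0,1)$ with $bc\epsilon R^2\le1/2$. For $0<s<L_1(0)$, let $\theta_s=\xi_s+\mathrm i\eta_s$ minimize $\epsilon\norm\xi^2+\norm\eta^2$ on $\{|L_1|\le s\}$. The minimum is at most $R^2$. Also $|L_1(\theta_s)|=s$, because the objective has no local minimum other than $0$. Along a sequence $s\to0$, the points $\theta_s$ converge to a zero of $L_1$, so eventually $\norm{\eta_s}^2>1/c$.

The {\L}ojasiewicz inequality \cite{Loj} states that a real analytic function $F$ satisfies $\norm{\nabla F}\ge|F|^{\beta_0}$ near any of its zeros, for some $\beta_0<1$. Applied to $|L_1|^2$, it gives
\begin{equation}\label{eq:loj}
\norm{m_1(\theta_s)}\ge s^{-\beta}
\end{equation}
for some $\beta>0$ and all small $s$ in the sequence.

The real gradient of $\log|L_1|$ is $(\re m_1,-\im m_1)$. By the Lagrange condition, at $\theta_s$ it is parallel to $(\epsilon\xi_s,\eta_s)$. Hence, at $\theta_s$,
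\[
\norm{\re m_1}^2=\frac{\epsilon^2\norm{\xi_s}^2}{\norm{\eta_s}^2}\norm{\im m_1}^2\le\frac1{2b}\norm{\im m_1}^2 .
\]
Now \eqref{eq:ridge} gives $\norm{m_1(\theta_s)}^2=O(\log(1/s))$, which contradicts \eqref{eq:loj}.

So $L_1=e^\Lambda$ with $\Lambda$ entire and $\re\Lambda\le a\norm\theta^2$. By the Borel--Carath\'eodory inequality on complex lines, $\Lambda$ is a polynomial of degree at most two. Thus $\nu_1$ is a multiple of a Gaussian measure, and $m_1$ and $\Phi$ are affine. By \eqref{eq:H}, $\Phi$ is invertible. Hence $m_2$ is affine, and $\nu_2$ is a multiple of a Gaussian measure too.
\end{proof}

\section{Proofs of the main results}
\subsection{Proof of Theorem~\ref{thm:main}}
We first show that an optimal denoiser is locally smooth up to null sets.

\begin{lemma}\label{lem:local}
Assume \ref{a:cpt} and \ref{a:inv}, and let $\bar x_\mu$ be a PnP reconstruction for $(D,B)$. Then $U(y)=By+(I-BA)\bar x_\mu(y)$ is onto $\R^n$. If $u_0=U(y_0)$ is a regular value of $U$, there is a smooth map $\widetilde D$ near $u_0$ that equals $D$ a.e.\ and satisfies $\bar x_\mu=\widetilde D\circ U$ near $y_0$.
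\end{lemma}
\begin{proof}
The map $z\mapsto U(Az)$ is a bounded perturbation of the invertible map $BA$, so it is onto by Brouwer's theorem. Near $y_0$, choose smooth coordinates $(u,w)$ with $u=U(y)$. By Fubini's theorem, for a.e.\ $u$ we have $\bar x_\mu(u,w)=D(u)$ for a.e.\ $w$. By continuity, $\bar x_\mu$ does not depend on $w$. This defines $\widetilde D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $\bar x_i$ and $\nu_i$ be given by \eqref{eq:post} in model $i$, and let $U_i$ be as in Lemma~\ref{lem:local}. By Sard's theorem, $U_1$ and $U_2$ have a common regular value $u_0=U_i(y_i)$. The two maps given by the lemma agree a.e.\ near $u_0$, so they are a single map $\widetilde D$.

The Jacobian of $\bar x_i$ is $H_iA_i^\top\Sigma_i^{-1}$, which has rank $n$. Hence $\widetilde D$ is a local diffeomorphism and $U_i=\widetilde D^{-1}\circ\bar x_i$ near $y_i$. Differentiating along $\ker(A_i^\top\Sigma_i^{-1})$ shows that $B_i$ vanishes on this kernel. Therefore
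\[
B_i=C_iA_i^\top\Sigma_i^{-1},\qquad C_i=B_iA_iS_i^{-1}.
\]
It follows that for $x$ near $\widetilde D(u_0)$,
\[
C_1(\Theta_1(x)-S_1x)=\widetilde D^{-1}(x)-x=C_2(\Theta_2(x)-S_2x).
\]
This is \eqref{eq:FEC} with $C=C_2^{-1}C_1$, for $\theta$ in an open set. By analyticity it holds on $\R^n$. Proposition~\ref{prop:matrix} gives $0=C_2K=B_2A_2-B_1A_1$.

(ii) Use the coordinates of Proposition~\ref{prop:matrix}. Since $\nu_1$ is a product and $S_1$ is block diagonal, the common prior is a product. In block $j$, the relations $S_2=CS_1$ and \eqref{eq:FEC} say that the corresponding factor of the prior has the same MMSE denoiser $F$ for two covariances $\Gamma$ and $\Gamma/c_j$. Here $\Gamma$ is the inverse of the $j$-th block of $S_1$.

Suppose that $c_j\ne1$. Let $p$ and $\tilde p$ be the densities of the noisy signal for the smaller and the larger covariance. Let $\varphi$ be the centered Gaussian density whose covariance is their difference. Then $\tilde p=\varphi*p$ and $\tilde pF=\varphi*(pF)$, so
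\[
\int\varphi(z-z')\,p(z')\,\big(F(z)-F(z')\big)\,dz'=0\quad\text{for all }z .
\]
Take the inner product with $p(z)F(z)$, integrate and symmetrize. This is allowed since $F$ is bounded, and it gives
\[
\iint\varphi(z-z')\,p(z)p(z')\,\norm{F(z)-F(z')}^2\,dz\,dz'=0 .
\]
So $F$ is constant, which contradicts \ref{a:nd}. Hence $C=I$ and $S_1=S_2$. Finally, $B_i\Sigma_iB_i^\top=GS_i^{-1}G^\top$ by (i).
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:dom} and \ref{cor:mmse}}
For Corollary~\ref{cor:dom}, suppose that neither reconstruction is uniformly dominated. By Lemma~\ref{lem:wald}, each is Bayes for a compactly supported prior $\mu_i$. If $\mu_i$ were carried by a hyperplane, Lemma~\ref{lem:local} and Sard's theorem would place the values of $D$ in that hyperplane a.e. So both priors satisfy \ref{a:nd}, and Theorem~\ref{thm:main}(i) gives a contradiction.

For Corollary~\ref{cor:mmse}, take $(I,\Sigma_\Upsilon)$ with $B_2=I$ as the second model. Its PnP reconstruction is $D$ itself, which is Bayes for $\mu$ and is a diffeomorphism onto an open set. If $\hat x$ is not uniformly dominated on some compact set, then as above it is Bayes for a prior satisfying \ref{a:cpt}--\ref{a:nd}. Theorem~\ref{thm:main}(i) gives $BA=I$, which proves (i).

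If $\hat x$ is Bayes for $\mu$, the theorem gives $B=S^{-1}A^\top\Sigma^{-1}$ and $B\Sigma B^\top=\Sigma_\Upsilon$. The converse is \eqref{eq:onecall}. \qed

\subsection{Proof of Theorem~\ref{thm:open}}
After whitening, $\Sigma=I$. Let $x(A,y)$ be the posterior mean and $p(A,y)=A^\top(y-Ax(A,y))$. The map $F=(x,p)$ is analytic on $\R^{d\times n}\times\R^d$.

If $D$ exists, then $x=D(x+\gamma p)$ on $\mathcal A\times\R^d$. So $(x,p)\mapsto x+\gamma p\in\R^n$ is injective on $F(\mathcal A\times\R^d)$. By invariance of domain, this image contains no manifold of dimension $n+1$. Hence $dF$ has rank at most $n$ on $\mathcal A\times\R^d$, and by analyticity everywhere.

Substitute $A=\sqrt t\,v\theta^\top$ and $y=v/\sqrt t$, with a unit vector $v\in\R^d$ and $t>0$. Then $x$ is the mean of the law proportional to $e^{\theta^\top z-t(\theta^\top z)^2/2}d\mu(z)$, and $p=\theta-t\theta\theta^\top x$. These expressions are smooth across $t=0$, so the rank bound persists there. Let $X$ have this law at $t=0$. Then, at $t=0$,
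\[
\partial_\theta(x,p)=(\Cov(X),\,I),\qquad\partial_t(x,p)=-\Big(\tfrac12\Cov\big(X,(\theta^\top X)^2\big),\ \theta\,\E[\theta^\top X]\Big).
\]
The rank bound forces $\Cov(X,(\theta^\top X)^2)=2\Cov(X)\theta\,\E[\theta^\top X]$. Taking the inner product with $\theta$ shows that $\theta^\top X$ has vanishing third central moment.

Hence, for every $\xi\in\R^n$, the function $s\mapsto\log L_\mu(s\xi)$ has zero third derivative. Its first derivative is bounded, so its second derivative vanishes. Then $\mu$ is a point mass, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:emp}}
By Lemma~\ref{lem:wald}, it suffices to show that no posterior mean $\bar x$ of a compactly supported prior is a PnP reconstruction. Suppose that one is. By continuity, the fixed point equation holds for every $y$.

Fix a real line $y(t)=y_0+ty_1$, and put
\[
z(t)=\bar x(y(t)),\qquad v(t)=\Sigma_\Upsilon^{-1}\big(By(t)+(I-BA)z(t)\big).
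\]
The components of $z$ are quotients of Laplace transforms of compactly supported signed measures. So $z$ and $v$ are meromorphic on $\C$. With positive constants $w_j$, the fixed point equation becomes
\begin{equation}\label{eq:emp}
\sum_{j=1}^Nw_j\,e^{v(t)^\top x^j}\big(x^j-z(t)\big)=0 ,
\end{equation}
and this holds on $\C$ away from the poles of $z$.

Suppose that $v$ has a pole at $t_0$, with leading Laurent coefficient $r\in\C^n\setminus\{0\}$. Group the indices $j$ according to the principal part of $v(t)^\top x^j$ at $t_0$.

Exponentials of distinct principal parts are linearly independent over the meromorphic germs at $t_0$. To see this, divide a shortest nontrivial relation by one of its terms and differentiate. The new relation is shorter, so the ratio of any two original terms is constant. This is impossible, because that ratio has an essential singularity.

Hence \eqref{eq:emp} holds separately for each group, first near $t_0$ and then everywhere by continuation. At $t=0$ the weights are positive, so $z(0)$ lies in the convex hull of each group. Since $r^\top x^j$ is constant on each group, $r^\top x^j=r^\top z(0)$ for all $j$. This contradicts the assumption that the points affinely span $\R^n$.

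So $v$ is entire, and therefore so is $(I-BA)z$. By Lemma~\ref{lem:krein} the latter is constant. As the line was arbitrary, $(I-BA)\bar x(y)=b$ for a fixed vector $b$ and all $y$. Applying $I-BA$ to \eqref{eq:emp} now gives, with positive constants $w_j'$,
\[
\sum_jw_j'\,e^{y^\top B^\top\Sigma_\Upsilon^{-1}x^j}\big((I-BA)x^j-b\big)=0\qquad(y\in\R^d).
\]
The exponents are distinct linear forms, so $(I-BA)x^j=b$ for every $j$. Since the points affinely span $\R^n$, we get $BA=I$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:nn}}
If $\delta=0$, the map $u\mapsto\E[V\mid U=u]$ is a denoiser for which the posterior mean is a PnP reconstruction in both models. This contradicts Theorem~\ref{thm:main}(ii).

Draw the pattern $p$ uniformly at random. Let $\mathbf U,\mathbf V\in\R^{nk}$ collect the vectors \eqref{eq:delta} of the $k$ patches. Then $\mathbf V$ is the posterior mean, so the average excess risk equals $\E\norm{\hat x_p-\mathbf V}^2$.

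At the fixed point $\hat x_p$, the input of $D$ differs from $\mathbf U$ by $(I-B_pA_p)(\hat x_p-\mathbf V)$, where $A_p,B_p$ are the block diagonal matrices. Hence
\[
\norm{D(\mathbf U)-\mathbf V}\le\big(1+\ell\max_i\norm{I-B_iA_i}\big)\norm{\hat x_p-\mathbf V}.
\]
The pairs $(U,V)$ of the $k$ patches are independent and identically distributed. Therefore $\E\norm{D(\mathbf U)-\mathbf V}^2\ge\E\norm{\mathbf V-\E[\mathbf V\mid\mathbf U]}^2=k\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:unb}}
The measures $\nu_i$ in \eqref{eq:post} satisfy $L_i(\theta)\le e^{\theta^\top S_i^{-1}\theta/2}$ on $\R^n$. If $\nu_i$ is a multiple of a Gaussian measure, the prior has a density with quadratic logarithm, and is therefore Gaussian.

(i) Relabel so that $\gamma_1S_1\succ\gamma_2S_2$, and put $c=\gamma_1/\gamma_2$ and $K=S_2-cS_1\prec0$. For $\theta\in\R^n$, the point $x=m_1(\theta)$ satisfies
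\[
x=D\big(x+\gamma_1(\theta-S_1x)\big)=D\big(x+\gamma_2(\Phi(\theta)-S_2x)\big).
\]
So $x$ is a fixed point in model~2 for data with $A_2^\top\Sigma_2^{-1}y=\Phi(\theta)$. Uniqueness gives \eqref{eq:FE}, and Proposition~\ref{prop:unb} shows that both priors are Gaussian.

If $\mu_1=\mathcal N(x_0,\Gamma)$, then $\theta-S_1x=\Gamma^{-1}(x-x_0)$. Thus $D$ is the inverse of the affine bijection $x\mapsto x+\gamma_1\Gamma^{-1}(x-x_0)$.

(ii) Relabel so that $S_1\succ S_2$. Both $\nu_i$ have the same support, hence the same set $\Omega=\Omega_{\nu_i}$. Put $J_i(x)=J(x)+\frac12x^\top S_ix$. Each $x\in\Omega$ minimizes $z\mapsto J_i(z)-\Theta_i(x)^\top z$. So $J_i$ is finite on $\Omega$, and for $x,x'\in\Omega$,
\[
\Theta_i(x)^\top(x'-x)\le J_i(x')-J_i(x)\le\Theta_i(x')^\top(x'-x).
\]
It follows that $J$ is differentiable on $\Omega$, with $\nabla J(x)=\Theta_i(x)-S_ix$ for both $i$. This is \eqref{eq:FE} with $c=1$ and $K=S_2-S_1\prec0$. Proposition~\ref{prop:unb} concludes. \qed

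\section{Conclusions and future work}
For nondegenerate compactly supported priors and invertible $BA$, a denoiser that makes \eqref{eq:pnp} Bayes-optimal determines the product $BA$. Together with the prior, it also determines the Fisher information. In this setting, the dependence on the physics advocated in \cite{WFGH} cannot be removed by changing the denoiser or the data step.

Our results concern fixed points of \eqref{eq:pnp}. They do not cover schemes with varying denoisers, injected noise or auxiliary variables. The domination margin $\epsilon$ and the constant $\delta$ are positive, but we give no numerical lower bound for them, nor a bound uniform in $B$. Estimating them would require a stability version of Theorem~\ref{thm:rigid}. We also leave open the classification of unbounded priors when $K$ is indefinite, and the extension of Theorem~\ref{thm:emp} to general compactly supported training priors.

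\appendix
\section{Proof of Lemma~\ref{lem:wald}}\label{app}
Let $\tilde x(y)$ be the projection of $\hat x(y)$ on the convex hull of $\cX$. For $x\in\cX$,
\[
\cR(x,\hat x)\ge\cR(x,\tilde x)+\epsilon_0,\qquad\epsilon_0=\min_{x'\in\cX}\E\min\{1,\norm{(\hat x-\tilde x)(Ax'+e)}^2\}.
\]
Since the noise density is positive, $\epsilon_0=0$ only if $\hat x=\tilde x$ a.e. For $\mu\in\mathcal P(\cX)$, with $p_\mu$ the density of the observation, put
\[
\Xi(\mu)=\int\big(\cR(x,\tilde x)-\cR(x,\bar x_\mu)\big)\,d\mu(x)=\int\norm{\tilde x-\bar x_\mu}^2p_\mu\,dy .
\]
By Fatou's lemma, $\Xi$ is weakly lower semicontinuous. So it attains its minimum $\epsilon_1\ge0$ at some $\mu^*$.

Fix $x\in\cX$ and let $\mu_t=(1-t)\mu^*+t\delta_x$. Since $\bar x_{\mu^*}$ minimizes the average risk under $\mu^*$,
\[
\epsilon_1\le\Xi(\mu_t)\le(1-t)\epsilon_1+t\big(\cR(x,\tilde x)-\cR(x,\bar x_{\mu_t})\big).
\]
Rearranging and letting $t\to0$, bounded convergence gives $\cR(x,\tilde x)\ge\cR(x,\bar x_{\mu^*})+\epsilon_1$. If $\epsilon_0+\epsilon_1>0$, then $\hat x$ is uniformly dominated. Otherwise $\hat x=\tilde x=\bar x_{\mu^*}$ a.e. \qed

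\end{document}
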